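\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\heading}[2]{\par\vspace{6mm}\setcounter{section}{#1}%
\setcounter{subsection}{0}\centerline{\large #1. #2}\vspace{2mm}}

\title{\bf A short proof of the uniform consistency rate for a class of
mode regression on functional ergodic data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract} - Chaouch, La\"ib and Louani gave an almost sure
rate for the kernel estimator of the conditional mode of $\varphi(Z)$ given
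a functional covariate, uniformly over a class of functions $\varphi$, when
the data are stationary and ergodic. We give a short self-contained proof.
The mode estimator does not change when the sum of the kernel weights is
replaced by the sum of their conditional expectations. After this
replacement, one exponential bound for nonnegative variables controls the
criterion, and a second difference locates its maximizer. The proof needs no
convergence of the denominator, no variance calculation and no preliminary
consistency result. One bandwidth condition and one term of the rate
disappear. Two hypotheses are taken in the form that the original proof
requires, and examples show that the theorem is false with either of them
as printed.
\end{quote}

\heading{1}{INTRODUCTION}

\noindent Consider a stationary ergodic sequence $(X_i,Z_i)_{i\ge1}$ whose
terms are distributed as $(X,Z)$, where $X$ lies in a semi-metric space
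$(E,d)$ and $Z$ in a semi-metric space $F$. Let $\C$ be a class of measurable
functions from $F$ to $\R$, with a semi-metric $d_\C$, and write
$g_\varphi(\cdot|x)$ for the density of $\varphi(Z)$ given $X=x$. The point
$x$ is fixed throughout. We suppose that there are $\xi>0$ and, for each
$\varphi\in\C$, a point $\Theta_\varphi$ such that, on the interval
\begin{equation}\label{window}
S_\varphi=[\Theta_\varphi-\xi,\ \Theta_\varphi+\xi],
\end{equation}
the function $g_\varphi:=g_\varphi(\cdot|x)$ increases up to $\Theta_\varphi$
and decreases afterwards. Given kernels $K$ and $H$ and a bandwidth
$h=h_n\to0$, put
$$
\Delta_i=K\left(\frac{d(x,X_i)}{h}\right),\qquad
H_{\varphi,y}(z)=H\left(\frac{y-\varphi(z)}{h}\right).
$$
The conditional mode $\Theta_\varphi$ is estimated by any maximizer
$\hat\Theta_{\varphi,n}$, over $y\in S_\varphi$, of
\begin{equation}\label{est}
g_{\varphi,n}(y)=\frac{\sum_{i=1}^n\Delta_iH_{\varphi,y}(Z_i)}
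{h\sum_{i=1}^n\Delta_i}\qquad(\mbox{with }0/0=0).
\end{equation}

Our purpose is to simplify the proof of Theorem 1 of Chaouch, La\"ib and
Louani (2014), hereafter CLL, which gives an almost sure rate for
$\sup_{\varphi\in\C}|\hat\Theta_{\varphi,n}-\Theta_\varphi|$. All references
to CLL are to the arXiv text. Uniformity in $\varphi$ matters when several
features of one curve are to be predicted together. In the electricity data
of CLL, these are the daily peak of demand and the energy consumed around it.

Kernel estimation of the mode goes back to Parzen (1962). For a functional
covariate, Ferraty, Laksaci and Vieu (2005, 2006) proved almost complete
convergence with mixing and with independent data, and Dabo-Niang and
Laksaci (2010) studied $L^p$ rates. La\"ib and Louani (2010, 2011) treated
regression on ergodic functional data by centring each summand at its
conditional expectation given the past. The proof in CLL, which is the only
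proof of their theorem that we know, follows this approach. It splits the
error of the ratio (\ref{est}) into three terms. It imports the asymptotic
moments of $\Delta_i$, a Bernstein inequality and a strong law with rate for
the denominator. It then estimates conditional variances, carries out two
successive discretizations, and proves uniform consistency of the mode in
order to control a Taylor remainder.

We keep the conditional centring and change three things. First, we divide by
$\sum_i\E[\Delta_i\,|\,\mbox{past}]$ instead of $\sum_i\Delta_i$. This leaves
the maximizers unchanged, and the required lower bound on the new denominator
is immediate from the hypotheses. Second, we use the positivity of the
summands. It bounds second moments by first moments, so the bias bound also
controls the fluctuations. It also lets us pass from finitely many functions
to the whole class by monotonicity, whereas the Lipschitz estimates of CLL
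would bring $\sum_i\Delta_i$ back. Third, we use the fact that the second
difference of a monotone function is at most its total increment. This gives
the rate without first proving consistency.

The tools themselves are not new. It is well known that the denominator has
no effect on conditional modes; see, for example, Chen {\it et al.} (2016).
Our normalizer appears in CLL, where it serves to centre the denominator.
Delattre and Ga\"iffas (2011) use another random normalization, the
occupation time, in regression with martingale errors. Lemma \ref{expo} below
is a variant of the inequalities of Freedman (1973). Bracketing is classical
(van der Vaart and Wellner (1996), Section 2.4) and was applied to
martingales by van de Geer (1995). Inequality (\ref{parzen}) is the one used
by Parzen (1962). Everything that we need is proved here.

Section 2 states the results and compares them with those of CLL. Section 3
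shows why two printed hypotheses have to be corrected. Section 4 contains the
proofs and does not depend on Section 3.

\heading{2}{RESULTS}

Let $\F_i=\sigma((X_j,Z_j):j\le i)$, with $\F_0$ trivial, and let
$\G_i=\sigma(\F_i,X_{i+1})$. We write $O_{a.s.}(r_n)$ for a sequence whose
ratio to $r_n$ has an almost surely finite upper limit in absolute value. The
assumptions carry the labels they have in CLL, and the parts that we do not
use are left out.

\begin{enumerate}
\item[\bf A1] There is a positive function $\phi$, tending to zero at zero,
such that almost surely
$$
\liminf_{n\to\infty}\frac1{n\phi(h)}\sum_{i=1}^n
\PP\big(d(x,X_i)\le h\mid\F_{i-1}\big)>0 .
$$

\item[\bf A2] $K$ is measurable, vanishes outside $[0,1]$, and satisfies
$0<K(1)\le K\le K(0)$ on $[0,1]$.

\item[\bf A3]
\begin{itemize}
\item[(i)] The map $\varphi\mapsto\Theta_\varphi$ is uniformly continuous on
$(\C,d_\C)$.
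\item[(iii)] Each $g_\varphi$ is twice differentiable on $S_\varphi$, and
almost surely
$$\liminf_{n\to\infty}\ \inf_{\varphi\in\C}
|g_\varphi''(\hat\Theta_{\varphi,n})|>0 .$$
The condition $\inf_{\varphi}|g_\varphi''(\Theta_\varphi)|>0$ may be assumed
instead of this inequality.
\item[(iv)] There are a neighbourhood $V(x)$ of $x$ and constants $C_x>0$,
$\beta>0$, $\nu\in(0,1]$ such that, for all $\varphi\in\C$, $y\in S_\varphi$
and $x'\in V(x)$,
\begin{align*}
|g_\varphi(y'|x')-g_\varphi(y)|&\le C_x\big(|y'-y|^\nu+d(x,x')^\beta\big),
&&y'\in\R,\\
|g_\varphi''(y')-g_\varphi''(y)|&\le C_x|y'-y|^\nu,&&y'\in S_\varphi .
\end{align*}
\end{itemize}

\item[\bf A4] $H$ is a probability density such that
\begin{itemize}
\item[(i)] $\int|t|^\nu H(t)\,dt<\infty$;
\item[(ii)] for some $C_H>0$ and all $t_1,t_2\in\R$,
$\varphi_1,\varphi_2\in\C$, $z\in F$,
$$|H(t_1-\varphi_1(z))-H(t_2-\varphi_2(z))|\le
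C_H\big(|t_1-t_2|+d_\C(\varphi_1,\varphi_2)\big).$$
\end{itemize}

\item[\bf A5]
$\E[H_{\varphi,y}(Z_i)\mid\G_{i-1}]=\E[H_{\varphi,y}(Z_i)\mid X_i]$ almost
surely, for each $i\le n$, $\varphi\in\C$ and $y\in S_\varphi$.
\end{enumerate}

\noindent{\bf Comments on the hypotheses.} Conditions A1(ii) and A1(iii) of
CLL make the average in {\bf A1} converge to a number $f_1(x)$. Their proof
divides by $f_1(x)$, so this number is understood to be positive. It also
treats $H$ as a probability density and takes $S_\varphi$ of the form
(\ref{window}). With these conventions, each assumption above follows from its
counterpart in CLL, with two exceptions.

First, CLL print a supremum over $\varphi$ in A3(iii). The last step of their
proof divides by the second derivative for every $\varphi$, which requires an
infimum. Second, they state the first inequality of A3(iv) only for
$y'\in S_\varphi$, but the proof of their Lemma 4 applies it at $y'=y-th$ for
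all real $t$. We have written both conditions in the form that their proof
requires. By Section 3, their theorem is false if either one is left as
printed.

\vspace{3mm}

Let $\N(\eta)$ be the least number of open $d_\C$-balls of radius $\eta$,
centred in $\C$, that cover $\C$. Take positive sequences $\lambda_n\to0$ and
$\eta=\eta_n=O(h^{2+\beta})$, and set
$$a_n=\lambda_n^2\,nh\phi(h).$$
We link the size of the class to the bandwidth by the conditions
\begin{equation}\label{ent}
\mbox{(i)}\ \ \log\frac{\N(\eta)}{h}=O(a_n),\qquad
\mbox{(ii)}\ \ \sum_{n\ge1}e^{-ca_n}<\infty\ \mbox{ for some }c>0 .
\end{equation}
The criterion that replaces (\ref{est}) is
\begin{equation}\label{tilde}
\tilde g_{\varphi,n}(y)=\frac1{hW_n}\sum_{i=1}^n\Delta_iH_{\varphi,y}(Z_i),
\qquad W_n=\sum_{i=1}^n\E[\Delta_i\mid\F_{i-1}].
\end{equation}
Since $\Delta_i\ge K(1)$ when $d(x,X_i)\le h$, assumption {\bf A1} shows that,
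almost surely, $W_n>0$ for large $n$, and that
\begin{equation}\label{W}
n\phi(h)/W_n=O_{a.s.}(1).
\end{equation}
The function $\tilde g_{\varphi,n}$ cannot be computed from the data, but it
has the same maximizers as $g_{\varphi,n}$.

\begin{proposition}\label{prop}
Under {\bf A1}, {\bf A2}, {\bf A3}{\rm(i),(iv)}, {\bf A4}, {\bf A5} and
{\rm(\ref{ent})},
$$
\varepsilon_n:=\sup_{\varphi\in\C}\sup_{y\in S_\varphi}
|\tilde g_{\varphi,n}(y)-g_\varphi(y)|=O_{a.s.}(h^\beta+h^\nu+\lambda_n).
$$
\end{proposition}

The main result follows from this by a deterministic argument.

\begin{theorem}\label{main}
Under {\bf A1}--{\bf A5} and {\rm(\ref{ent})},
$$
\sup_{\varphi\in\C}|\hat\Theta_{\varphi,n}-\Theta_\varphi|
=O_{a.s.}\big(h^{\beta/2}+h^{\nu/2}\big)+O_{a.s.}\big(\lambda_n^{1/2}\big).
$$
\end{theorem}

\begin{rem}\rm
The rate in CLL has the further term $(\log n/(n\phi(h)))^{1/4}$. They assume
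that this term tends to zero, that the series in (\ref{ent})(ii) converges,
and that
\begin{equation}\label{cll}
\frac{\log\N(\eta)}{\eta\,a_n}\longrightarrow0 .
\end{equation}
Their proof takes $\N(\eta)\ge2$ for granted: the last display in the proof of
their Lemma 6 absorbs a grid of order $1/\eta$ points into
$\exp\{O(\eta^{-1}\log\N(\eta))\}$. When $\N(\eta)\ge2$, condition (\ref{cll})
gives $\log\N(\eta)=o(a_n)$ and also
$$\log(1/h)\le h^{-2-\beta}=O(1/\eta)=o(a_n).$$
Hence (\ref{ent})(i) holds, and Theorem \ref{main} implies the theorem of CLL.
\end{rem}

\begin{rem}\rm
We have $\N(\eta)\ge2$ for large $n$ unless $\C$ has diameter zero, as when it
consists of one function. In that case (\ref{cll}) is empty, but
Theorem \ref{main} still applies whenever $\log(1/h)=O(a_n)$. This follows from
(\ref{ent})(ii) if $a_n$ is nondecreasing. Indeed, $ne^{-ca_n}$ is then
bounded, and $nh\ge a_n\ge1$ for large $n$, so that
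$\log(1/h)\le\log n=O(a_n)$. For a class of diameter zero and an irregular
sequence $a_n$ violating $\log(1/h)=O(a_n)$, neither the argument of CLL nor
ours applies, and we make no claim.
\end{rem}

\subsection{Application to time series forecasting}

Suppose that $Z_i$ is the curve observed on day $i$ and $X_i$ the curve of the
day before. For a given curve $x$, the estimator $\hat\Theta_{\varphi,n}$
predicts the feature $\varphi$ of the next day. The classes of interest often
have polynomial covering numbers. For uniformly bounded curves on a bounded
interval, for instance, the energies $\varphi(z)=\int_s^tz(u)\,du$, indexed by
$(s,t)$, satisfy $\N(\epsilon)=O(\epsilon^{-2})$ in the uniform distance.

\begin{corollary}
Assume {\bf A1}--{\bf A5}. If $\N(\epsilon)=O(\epsilon^{-v})$ as
$\epsilon\to0$ for some $v\ge0$, and if $\log n/(nh\phi(h))\to0$, then
$$
\sup_{\varphi\in\C}|\hat\Theta_{\varphi,n}-\Theta_\varphi|
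=O_{a.s.}\left(h^{\beta/2}+h^{\nu/2}
+\Big(\frac{\log n}{nh\phi(h)}\Big)^{1/4}\right).
$$
\end{corollary}

\noindent{\it Proof.} Take $\eta=h^{2+\beta}$ and choose $\lambda_n$ so that
$a_n=\log n$ for $n\ge2$. Since $h\ge1/n$ for large $n$, (\ref{ent}) holds with
$c=2$.\hfill$\Box$

\vspace{2mm}

For a class of positive diameter, (\ref{cll}) would allow this choice of
$\lambda_n$ only if $h^{2+\beta}\log n\to\infty$.

\heading{3}{EXAMPLES}

Both examples use independent pairs $(X_i,Z_i)$, with $X$ uniform on $[-1,1]$
and $x=0$, so that $\phi(u)=u$. Let $Z=(Y_1,Y_2)\in\R^2$, and let $\C$ consist
of the two coordinate maps $\varphi_1,\varphi_2$, at distance $1$. Take
$K(t)=2-t$ on $[0,1]$, and a smooth symmetric density $H$ supported by
$[-1,1]$. Put $\beta=\nu=1$, $h=\lambda_n=n^{-1/10}$ and $\eta=h^3$. Both modes
will be $0$, and $S_{\varphi_1}=S_{\varphi_2}=S=[-1/4,1/4]$.

Then $\eta a_n=n^{3/10}$. The conditions A1, A2, A3(i), A4 and A5 of CLL hold,
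as do their conditions on $h$ and $\lambda_n$. The rate they announce is
$O_{a.s.}(n^{-1/20})$.

\subsection{The curvature must be bounded below over the class}

Let $Z$ be independent of $X$. Let $Y_1$ and $Y_2$ have smooth compactly
supported densities, equal on $S$ to $1-y^2$ and $1-e^{-1/y^2}$ respectively.
All the continuity conditions in A3 hold. By Proposition \ref{prop} and
(\ref{parzen}) below, both estimators tend to $0$ almost surely. Therefore
$\sup_\varphi|g_\varphi''(\hat\Theta_{\varphi,n})|\to2$, which is A3(iii) as
printed in CLL.

Put $r=1/\log n$, with $n$ so large that $h<r<1/24$. Let $M$ and $M'$ be the
maxima of $\tilde g_{\varphi_2,n}$ over $[-r,r]$ and $[3r,5r]$. Apply to each
observation of $Y_2$ the map that exchanges $[-2r,2r)$ and $[2r,6r)$ by
translation and fixes all other points. This exchanges $M$ and $M'$. It alters
the law of the observations of $(X,Y_2)$ by at most $ne^{-1/(36r^2)}=o(1)$ in
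total variation. Thus $\PP(M>M')\le1/2+o(1)$. Taking the largest maximizer as
the estimator, we obtain
$$\PP\big(|\hat\Theta_{\varphi_2,n}|\le1/\log n\big)\le\PP(M>M')\le1/2+o(1),$$
and the announced rate fails.

\subsection{Regularity is needed beyond the interval $S_\varphi$}

Let $Y_1=Y_2$. Given $X=0$, let its density be the first density of the
previous example. Given $X=x'\ne0$, let its density be $1-y^2$ on $S$, $4$ on
$(1/4,b]$ and $0$ elsewhere, where $b>1/4$ makes the total mass one. All these
densities agree on $S$. So A3 holds as printed in CLL, even with an infimum in
A3(iii).

The variable $\tilde g_{\varphi,n}(1/4)$ has variance $O(1/(nh^2))=o(1)$, and
its mean tends to $(15/16+4)/2>2$. On the other hand, Proposition \ref{prop}
applies with $\xi=1/8$ and shows that the maximum of $\tilde g_{\varphi,n}$
over $[-1/8,1/8]$ tends to $1$. Hence the maximizer over $S$ satisfies
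$\PP(|\hat\Theta_{\varphi,n}|>1/8)\to1$, and it is not even consistent.

\heading{4}{PROOFS}

Below, $n$ is large and $C$ denotes deterministic constants that do not depend
on $n$, $i$, $\varphi$ or $y$. For a bounded measurable function $u$ on $F$,
set
$$
P_nu=\frac1{hW_n}\sum_{i=1}^n\Delta_iu(Z_i),\qquad
\bar P_nu=\frac1{hW_n}\sum_{i=1}^n\E[\Delta_iu(Z_i)\mid\F_{i-1}].
$$
Then $\tilde g_{\varphi,n}(y)=P_nH_{\varphi,y}$, and $P_nu$ is nondecreasing
in $u$. We use two elementary lemmas.

\begin{lemma}\label{expo}
For $1\le i\le n$, let $U_i$ be $\F_i$-measurable with values in $[0,B]$. Put
$T=\sum_iU_i$ and $\bar T=\sum_i\E[U_i\mid\F_{i-1}]$. For $0<\lambda\le1/B$ and
$s>0$,
$$\PP\big(|T-\bar T|>B\lambda\bar T+s/\lambda\big)\le2e^{-s}.$$
\end{lemma}

\noindent{\it Proof of Lemma \ref{expo}.} Let $t=\pm\lambda$. Since
$e^v\le1+v+v^2$ for $|v|\le1$, and $U_i^2\le BU_i$,
$$
\E[e^{tU_i}\mid\F_{i-1}]\le1+(t+Bt^2)\E[U_i\mid\F_{i-1}]
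\le\exp\big\{(t+Bt^2)\E[U_i\mid\F_{i-1}]\big\}.
$$
Successive conditioning gives $\E\exp\{t(T-\bar T)-Bt^2\bar T\}\le1$. Apply
Markov's inequality for each sign of $t$.\hfill$\Box$

\begin{lemma}\label{brackets}
Assume {\bf A3}{\rm(i)}, {\bf A4} and {\rm(\ref{ent})(i)}. There is a
deterministic finite set $\U_n$ of measurable functions from $F$ to
$[0,1+\sup H]$, with $\log|\U_n|\le Ca_n$, such that for all $\varphi\in\C$ and
$y\in S_\varphi$ some $u^-,u^+\in\U_n$ satisfy
\begin{equation}\label{br}
u^-\le H_{\varphi,y}\le u^+\le u^-+Ch^{1+\beta}.
\end{equation}
\end{lemma}

\noindent{\it Proof of Lemma \ref{brackets}.} By {\bf A4}(ii) the density $H$
is Lipschitz, so it is bounded and vanishes at infinity. We first check that
\begin{equation}\label{close}
d_\C(\varphi,\psi)<\eta\quad\Longrightarrow\quad
\sup_{z\in F}|\varphi(z)-\psi(z)|\le C\eta .
\end{equation}
Fix $t_0$ with $H(t_0)=2m>0$, and $R>0$ with $H\le m$ on $[t_0+R,\infty)$.
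Suppose that $s=|\varphi(z)-\psi(z)|>0$. By {\bf A4}(ii), a step of length $s$
changes $H$ by at most $C_H\eta$. Taking $\lceil R/s\rceil$ steps from $t_0$
gives $m\le(1+R/s)C_H\eta$. Once $C_H\eta\le m/2$, this yields
$s\le2RC_H\eta/m$, which proves (\ref{close}).

Cover $\C$ by $\N(\eta)$ balls of radius $\eta$. For each centre $\psi$, place
a grid of mesh $h^{2+\beta}$ on $[\Theta_\psi-\xi-1,\Theta_\psi+\xi+1]$. By
{\bf A3}(i), this interval contains $S_\varphi$ for every $\varphi$ in the
ball. By (\ref{close}) and the Lipschitz property, each $H_{\varphi,y}$ with
$y\in S_\varphi$ is uniformly within $\delta=Ch^{1+\beta}$ of some
$H_{\psi,t}$, where $\psi$ is a centre and $t$ a point of its grid. Let $\U_n$
consist of the functions $\max(H_{\psi,t}\pm\delta,0)$. There are at most
$C\N(\eta)h^{-2-\beta}$ of them, and (\ref{ent})(i) concludes.\hfill$\Box$

\vspace{4mm}

\noindent{\bf Proof of Proposition \ref{prop}.} Take $\varphi\in\C$,
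$y\in S_\varphi$ and $u^\pm$ as in (\ref{br}). On the event $\{\Delta_i>0\}$ we
have $d(x,X_i)\le h$. There, {\bf A5}, {\bf A3}(iv) and {\bf A4}(i) give
\begin{align*}
\Big|\frac1h\E[H_{\varphi,y}(Z_i)\mid\G_{i-1}]-g_\varphi(y)\Big|
&\le\int H(t)\,|g_\varphi(y-th|X_i)-g_\varphi(y)|\,dt\\
&\le C(h^\beta+h^\nu).
\end{align*}
By (\ref{br}), the final bound also holds with $u^\pm$ in place of
$H_{\varphi,y}$. Multiply by $\Delta_i$, which is $\G_{i-1}$-measurable,
condition on $\F_{i-1}$, sum over $i$ and divide by $W_n$. By the definition
of $W_n$, the result is
\begin{equation}\label{bias}
|\bar P_nu^\pm-g_\varphi(y)|\le C(h^\beta+h^\nu).
\end{equation}
One null set serves for all $(\varphi,y)$: for each $u\in\U_n$, (\ref{bias})
compares a single random variable with a set of constants, and a countable
dense subset of these suffices.

On $S_\varphi$, the density $g_\varphi$ has minimum at most $1/(2\xi)$ and
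oscillation at most $C_x(2\xi)^\nu$. So $g_\varphi(y)\le C$, and (\ref{bias})
shows that $\bar P_nu^\pm\le C$.

For each $u\in\U_n$, apply Lemma \ref{expo} to $U_i=\Delta_iu(Z_i)$, with
$$B=K(0)(1+\sup H),\qquad\lambda=\lambda_n,\qquad s=\log|\U_n|+ca_n\le Ca_n .$$
The union of the exceptional events has probability at most $2e^{-ca_n}$, which
is summable. By the Borel--Cantelli lemma, almost surely, for all large $n$ and
all $u\in\U_n$,
\begin{equation}\label{dev}
|P_nu-\bar P_nu|\le B\lambda_n\bar P_nu+\frac{Ca_n}{\lambda_nhW_n}
=\lambda_n\Big(B\bar P_nu+C\,\frac{n\phi(h)}{W_n}\Big).
\end{equation}
For $u=u^\pm$, the right-hand side is $O_{a.s.}(\lambda_n)$ by (\ref{W}). With
(\ref{bias}), both $P_nu^-$ and $P_nu^+$ are therefore within
$O_{a.s.}(h^\beta+h^\nu+\lambda_n)$ of $g_\varphi(y)$, uniformly in
$(\varphi,y)$. So is $\tilde g_{\varphi,n}(y)$, which lies between
them.\hfill$\Box$

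\vspace{4mm}

\noindent{\bf Proof of Theorem \ref{main}.} Fix an outcome for which
{\bf A3}(iii) and the conclusion of Proposition \ref{prop} hold. Since
$\hat\Theta_{\varphi,n}$ maximizes $\tilde g_{\varphi,n}$ on $S_\varphi$,
\begin{equation}\label{parzen}
g_\varphi(\Theta_\varphi)-g_\varphi(\hat\Theta_{\varphi,n})\le2\varepsilon_n .
\end{equation}
Let $I$ be the interval with endpoints $\hat\Theta_{\varphi,n}$ and
$\Theta_\varphi$. By {\bf A3}(iii) there is $\kappa>0$ such that, for all large
$n$ and all $\varphi$, we have $|g_\varphi''|\ge2\kappa$ at one endpoint of
$I$. Put
$$\rho=(\kappa/C_x)^{1/\nu},\qquad
r=\min\big(|\hat\Theta_{\varphi,n}-\Theta_\varphi|,\ \rho\big).$$
Let $[a,a+r]$ be the subinterval of $I$ of length $r$ that contains this
endpoint. By {\bf A3}(iv), $|g_\varphi''|\ge\kappa$ on $[a,a+r]$.

Let $p$ and $q$ be the increments of $g_\varphi$ over the first and second
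halves of $[a,a+r]$. They have the same sign, because $g_\varphi$ is monotone
on $I$. Their difference $q-p$ is a second difference, equal to
$(r^2/4)g_\varphi''(\zeta)$ for some $\zeta\in[a,a+r]$. Hence
$$
\frac{\kappa r^2}4\le|q-p|\le|q+p|
\le g_\varphi(\Theta_\varphi)-g_\varphi(\hat\Theta_{\varphi,n})
\le2\varepsilon_n .
$$
As $\varepsilon_n\to0$, for large $n$ this forces $r<\rho$ for every $\varphi$.
Consequently
$$\sup_{\varphi\in\C}|\hat\Theta_{\varphi,n}-\Theta_\varphi|
\le(8\varepsilon_n/\kappa)^{1/2},$$
and Proposition \ref{prop} gives the stated rate.\hfill$\Box$

\begin{rem}\rm
The rate for the density estimator (\ref{est}), which is the subject of
Proposition 1 of CLL, was not needed, but it follows at once. Add the constant
function $u=h$ to $\U_n$. Then $\bar P_nu=1$, so (\ref{dev}) gives
$P_nu=1+O_{a.s.}(\lambda_n)$. Since $g_{\varphi,n}=\tilde g_{\varphi,n}/P_nu$,
Proposition \ref{prop} holds for $g_{\varphi,n}$ as well. In particular, the
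denominator in (\ref{est}) is almost surely positive for large $n$.
\end{rem}

\vspace{6mm}
\centerline{\large REFERENCES}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Chaouch, M., La\"ib, N. and Louani, D. (2014). Rate of uniform
consistency for a class of mode regression on functional stationary ergodic
data. Application to electricity consumption. arXiv:1407.1991. Journal version:
{\it Stat. Methods Appl.} (2017), doi:10.1007/s10260-016-0356-9.

\item Chen, Y.-C., Genovese, C. R., Tibshirani, R. J. and Wasserman, L. (2016).
Nonparametric modal regression. {\it Ann. Statist.} {\bf 44}, 489--514.

\item Dabo-Niang, S. and Laksaci, A. (2010). Note on conditional mode
estimation for functional dependent data. {\it Statistica} {\bf 70}, no. 1. See
also arXiv:0812.4882.

\item Delattre, S. and Ga\"iffas, S. (2011). Nonparametric regression with
martingale increment errors. {\it Stochastic Process. Appl.} {\bf 121},
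2899--2924. arXiv:1010.6209.

\item Ferraty, F., Laksaci, A. and Vieu, P. (2005). Functional time series
prediction via conditional mode estimation. {\it C. R. Acad. Sci. Paris, Ser.
I} {\bf 340}, 389--392.

\item Ferraty, F., Laksaci, A. and Vieu, P. (2006). Estimating some
characteristics of the conditional distribution in nonparametric functional
models. {\it Stat. Inference Stoch. Process.} {\bf 9}, 47--76.

\item Freedman, D. (1973). Another note on the Borel--Cantelli lemma and the
strong law, with the Poisson approximation as a by-product. {\it Ann. Probab.}
{\bf 1}, 910--925.

\item La\"ib, N. and Louani, D. (2010). Nonparametric kernel regression
estimation for functional stationary ergodic data: asymptotic properties.
{\it J. Multivariate Anal.} {\bf 101}, 2266--2281.

\item La\"ib, N. and Louani, D. (2011). Rates of strong consistencies of the
regression function estimator for functional stationary ergodic data.
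{\it J. Statist. Plann. Inference} {\bf 141}, 359--372.

\item Parzen, E. (1962). On estimation of a probability density function and
mode. {\it Ann. Math. Statist.} {\bf 33}, 1065--1076.

\item van de Geer, S. (1995). Exponential inequalities for martingales, with
application to maximum likelihood estimation for counting processes.
{\it Ann. Statist.} {\bf 23}, 1779--1801.

\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and
Empirical Processes}. Springer, New York.
\end{list}

\end{document}
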